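# An elementary convergence proof for composite nondifferentiable descent methods with bounded directions

Claude

*Autonomous unpublished manuscript*

We give a short proof of Burke's 1985 convergence theorem for Armijo descent methods applied to $F=h\circ f$, with $h$ finite and convex and $f$ smooth. As in the original, the direction-finding subproblems have uniformly bounded level sets, and the casting functions converge pointwise along the subsequence considered. The proof needs neither a uniform estimate of the linearization error nor the theory of epi-convergence. For Burke's first and third direction rules we obtain all of his conclusions, under weaker smoothness assumptions. For the second rule the stationarity assertion is false as printed. We give a counterexample, and we prove the assertion when the directions are bounded.

*Key words:* Composite Optimization, Armijo Stepsize, Casting Functions, Global Convergence.

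## 1. Introduction

This paper concerns line search methods for finding stationary points of

$$F=h\circ f, \tag{1.1}$$

where, throughout, $f:\mathbb R^n\to\mathbb R^m$ is Fréchet differentiable and $h:\mathbb R^m\to\mathbb R$ is convex. Burke [1] unified many such methods by adding a convex *casting function* to the linearized objective, and he gave three rules for drawing a search direction from the resulting subproblem. His main result [1, Theorem 5.3] describes the limiting behavior of the subproblems and asserts the stationarity of accumulation points. Its proof first estimates the linearization error at the last rejected step, uniformly over the iterates. It then calls on three epi-convergence results of Wets [11], and ends with one case for each rule.

Later analyses of related methods also rely on uniform error estimates. Burke and Engle [2], whose work is the closest, bound the stepsizes from below by means of Lipschitz constants and pass to the limit with the epi-convergence calculus of [9]. Ochs, Fadili and Brox [6] and Malitsky and Ochs [5] assume that a single growth function bounds the model error. These papers admit extended-valued objectives, but they do not treat general casting functions.

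Our proof consists of three short lemmas.

- Lemma 2.4 holds the trial step fixed while passing to the accumulation point. Thus $F$ is expanded at one point in one direction, and no uniform estimate is needed.
- Lemma 3.4 replaces the three epi-convergence results by one convexity inequality.
- Lemma 4.4 reduces the three direction rules to one inequality.

The underlying devices are not new. The order of limits in Lemma 2.4 is used for smooth multicriteria problems by Fliege and Svaiter [4], and is in the spirit of Polak's algorithm models [7]. The statement of Lemma 3.4 is part of the known relation between pointwise convergence and epi-convergence ([10], [11], [9, Theorem 7.17]). We prove it directly from the familiar bound of a convex function by its values at the vertices of a cube. Our contribution is to show that these steps suffice for the whole theorem.

The theorem itself needs one correction. The proof in [1] takes every search direction to lie in a fixed bounded set. This holds for the first and third rules but not for the second, for which two of the conclusions can fail (Example 5.1). We prove those two conclusions for the second rule when its directions are bounded, and all the other conclusions with no added hypothesis.

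Sections 2, 3 and 4 each contain one of the lemmas, and Section 5 contains the counterexample and the theorem. Section 6, which the main proof does not use, proves Burke's companion result [1, Theorem 2.4] on iterates that need not accumulate.

Our notation is as follows. The norm is Euclidean, $x_0$ is the initial point, and

$$L:=\{x:F(x)\le F(x_0)\},\qquad \Omega:=\{x:F(x)<F(x_0)\},$$

$$\ell(d;x):=h(f(x)+f'(x)d),\qquad \partial F(x):=f'(x)^{\mathrm T}\partial h(f(x)).$$

The last formula is the one used in [1]. It gives the Clarke subdifferential whenever $f$ is continuously differentiable near $x$ [3, Theorem 2.3.10]. For a convex function $g$ that is finite at $0$,

$$\partial_\varepsilon g(0):=\{w: g(d)\ge g(0)+\langle w,d\rangle-\varepsilon\ \text{ for all } d\}.$$

For sets $M_j$, $\limsup M_j$ consists of the limits along subsequences of points $s_j\in M_j$.

We use two textbook facts of convex analysis. First, $h$ is locally Lipschitz [8, Theorem 10.4]. Second, if $g$ is proper, convex and finite at $0$, then the subdifferential of $d\mapsto h(b+Ad)+g(d)$ at $0$ is $A^{\mathrm T}\partial h(b)+\partial g(0)$ [8, Theorems 23.8 and 23.9].

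## 2. The model algorithm

Fix $c,\gamma\in(0,1)$. The algorithm stops if $0\in\partial F(x_i)$. Otherwise it sets $x_{i+1}:=x_i+\lambda_id_i$, where $\lambda_i$ is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ that passes the test

$$F(x_i+td_i)-F(x_i)\le ct\Delta_i. \tag{2.1}$$

The direction $d_i$ and the number $\Delta_i$ are required to satisfy

$$\ell(d_i;x_i)-F(x_i)\le\Delta_i<0. \tag{2.2}$$

For fixed $x$ and $d$ we have $F(x+td)=\ell(td;x)+o(t)$, because $f$ is differentiable and $h$ is locally Lipschitz. Since $\ell(\cdot\,;x)$ is convex and $\ell(0;x)=F(x)$, it follows that

$$F(x+td)-F(x)\le t\,[\ell(d;x)-F(x)]+o(t)\qquad\text{as }t\downarrow0. \tag{2.3}$$

In particular, $\lambda_i$ exists.

**2.4 Lemma.** *Let $\{x_i\}$ be an infinite sequence generated by (2.1)–(2.2), and let $x_j\to x^*$ along an infinite index set $J$. Then $F(x_i)\downarrow F(x^*)$ and $x^*\in\Omega$. If, moreover, $f'$ is continuous at $x^*$ and $\{d_j:j\in J\}$ is bounded, then $\Delta_j\to0$ along $J$.*

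**Proof.** The values $F(x_i)$ decrease strictly and tend to $F(x^*)$ along $J$. This gives the first assertion, and then (2.1) gives $\lambda_i\Delta_i\to0$.

Under the further hypotheses, $\{\Delta_j:j\in J\}$ is bounded by (2.2). If it does not tend to $0$, pass to a subsequence on which $d_j\to d$ and $\Delta_j\to\Delta<0$. Then $\lambda_j\to0$, so each fixed $t=\gamma^p$ fails (2.1) for all large $j$. Letting $j\to\infty$ in the failed test and in (2.2), we get

$$ct\Delta\le F(x^*+td)-F(x^*),\qquad \ell(d;x^*)-F(x^*)\le\Delta .$$

By (2.3), $ct\Delta\le t\Delta+o(t)$ as $t=\gamma^p\downarrow0$. Hence $(1-c)\Delta\ge0$, a contradiction. □

**Remark.** The assumption made in [1] is that

$$f'\text{ is uniformly continuous on }\overline{\mathrm{co}}\,L,\quad\text{and } h\text{ is Lipschitz on }\{y:h(y)\le F(x_0)\}. \tag{2.5}$$

For the main theorem we need only the continuity of $f'$ on the open set $\Omega$, which (2.5) implies.

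## 3. Casting functions

**3.1 Definition** ([1]). A *casting function* is a lower semicontinuous convex function $\mathbb R^n\to[0,+\infty]$ that vanishes at $0$, is finite near $0$, and has bounded level sets. The class $\mathscr C^*$ consists of the functions $\rho(d,x)$ such that, for every $x$, $\rho(\cdot,x)$ is a casting function and

$$0\in\partial F(x)+\partial\rho(0,x)\iff0\in\partial F(x).$$

Given $\rho\in\mathscr C^*$, put

$$\begin{aligned}
\phi(d;x)&:=\ell(d;x)+\rho(d,x), & v(x)&:=\inf_d\phi(d;x),\\
M(x)&:=\operatorname*{argmin}_d\phi(d;x), & \delta(x)&:=F(x)-v(x),\\
S(x)&:=\{d:\phi(d;x)\le F(x)\}, & S^*&:=\bigcup_{x\in L}S(x).
\end{aligned} \tag{3.2}$$

Subdifferentials of $\rho$ and $\phi$ are taken with respect to $d$. Since $\phi(0;x)=F(x)$, we have $0\in S(x)$ and $\delta(x)\ge0$. If $S(x)$ is bounded, lower semicontinuity gives $\emptyset\ne M(x)\subset S(x)$. The sum rule and Definition 3.1 give

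$$\delta(x)=0\iff0\in\partial\phi(0;x)=\partial F(x)+\partial\rho(0,x)\iff0\in\partial F(x). \tag{3.3}$$

The next lemma lets us pass to the limit in the subproblems.

**3.4 Lemma.** *Let the convex functions $g_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ converge pointwise to a lower semicontinuous function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is finite near $0$. If $s_j\to s$, then $g(s)\le\liminf_j g_j(s_j)$.*

**Proof.** Take a cube $Q$ centered at $0$ on which $g$ is finite, and a number $\beta$ exceeding the values of $g$ at its vertices. For large $j$ we have $g_j\le\beta$ at the vertices, and hence on $Q$. Fix $t\in(0,1)$ and write

$$ts=ts_j+(1-t)u_j,\qquad u_j:=\frac{t}{1-t}(s-s_j)\to0.$$

For large $j$ we have $u_j\in Q$, so $g_j(ts)\le tg_j(s_j)+(1-t)\beta$. Therefore

$$g(ts)\le t\liminf_j g_j(s_j)+(1-t)\beta.$$

Let $t\uparrow1$ and use the lower semicontinuity of $g$. □

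## 4. Search directions

Let $S(x)$ be bounded and $0\notin\partial F(x)$, so that $0<\delta(x)<\infty$. The three rules of [1] choose a pair $(d,\Delta)$ at $x$ as follows. The parameter $r$ is fixed, with $r\in(0,1]$ in Rules 1 and 2 and $r\in(0,1)$ in Rule 3.

**4.1 Rule 1.** Put $\Delta:=-r\delta(x)$, and take any $d$ with $\phi(d;x)-F(x)\le\Delta$.

**4.2 Rule 2.** Select $\sigma(x)\in M(x)$, put $\Delta:=r[\ell(\sigma(x);x)-F(x)]$, and take any $d$ with $\ell(d;x)-F(x)\le\Delta$.

**4.3 Rule 3.** Let $\varepsilon$ be the largest of $1,r,r^2,\dots$ for which $0\notin\partial_\varepsilon\phi(0;x)$. Put $\Delta:=-\varepsilon$, and take any $d$ with

$$\phi(d;x)-F(x)\le\Delta,\qquad \sup\{\langle w,d\rangle:w\in\partial_\varepsilon\phi(0;x)\}<0.$$

The convergence proof uses only the following property of the rules.

**4.4 Lemma.** *Under each of the three rules,*

$$\ell(d;x)-F(x)\le\Delta\le-\min\{1,r\delta(x)\}<0. \tag{4.5}$$

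*Under Rules 1 and 3, also $d\in S(x)$.*

**Proof.** Since $\ell\le\phi$, everything is immediate except the second inequality for Rule 3. By definition, $0\in\partial_\eta\phi(0;x)$ means that $\delta(x)\le\eta$. So $\varepsilon$ is the largest of $1,r,r^2,\dots$ that is less than $\delta(x)$. Hence either $\varepsilon=1$ or $\varepsilon/r\ge\delta(x)$. □

**Remark.** The choice $d=\sigma(x)\in M(x)$ is admissible in all three rules, so each rule can be carried out. For Rule 3, note that every $w\in\partial_\varepsilon\phi(0;x)$ satisfies $\langle w,\sigma(x)\rangle\le\varepsilon-\delta(x)<0$.

## 5. Convergence

Rule 2 places no bound on $\rho(d,x)$, so the inclusion $\{d_i\}\subset S^*$ used in the proof of [1, Theorem 5.3] may fail. The directions can then become nearly orthogonal to the gradient, which is a classical cause of failure in descent methods (cf. [12]).

**5.1 Example.** On $\mathbb R^2$ take

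$$h(y)=y,\qquad f(x)=\tfrac12\|x\|^2,\qquad \rho(d,x)=\tfrac12\|d\|^2,$$

with $c=\gamma=\frac12$, $r=1$ and $\|x_0\|=1$. Then $\phi(d;x)=\frac12\|x+d\|^2$, so $v\equiv0$, $\sigma(x)=-x$, and $S^*$ lies in the ball of radius $2$. Also (2.5) holds, and $\rho\in\mathscr C^*$ does not depend on $x$. Thus all the hypotheses of [1, Theorem 5.3] are met.

Let $x^\perp$ denote the rotation of $x$ through a right angle, and choose

$$d_i:=-x_i+(2^{i+2}-1)^{1/2}x_i^\perp .$$

Rule 2 allows this choice, since $\ell(d_i;x_i)-F(x_i)=\langle x_i,d_i\rangle=-\|x_i\|^2=\Delta_i$. We have

$$F(x_i+td_i)-F(x_i)=(-t+2^{i+1}t^2)\|x_i\|^2,$$

so a step $t>0$ passes (2.1) exactly when $t\le2^{-i-2}$. Hence $\lambda_i=2^{-i-2}$ and $\|x_{i+1}\|^2=(1-\lambda_i)\|x_i\|^2$. Because $\sum_i\lambda_i=\frac12$, we get $\frac12\le\|x_i\|^2\le1$ for all $i$. Accumulation points $x^*$ therefore exist, and each has $0\notin\partial F(x^*)=\{x^*\}$ and $v(x^*)<F(x^*)$.

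We now come to the main result. Parts (a) and (b) together contain all the conclusions of [1, Theorem 5.3], and the example shows that the proviso on Rule 2 in (b) cannot be dropped. A run that stops does so at a stationary point, where $v=F$ by (3.3), so only infinite runs need attention.

**5.2 Theorem.** *Suppose that $f'$ is continuous on $\Omega$, as it is under (2.5). Let $\rho\in\mathscr C^*$ be such that $S^*$ is bounded, and let $\{x_i\}$ be an infinite sequence generated by the algorithm with Rule 1, 2 or 3. Suppose that, along an infinite index set $J$,*

$$x_j\to x^*\qquad\text{and}\qquad\rho(d,x_j)\to\rho(d,x^*)\quad\text{for every }d\in\mathbb R^n.$$

(a) *Under each rule, $F(x_i)\downarrow F(x^*)$,*

$$\lim_{j\in J}v(x_j)=v(x^*),\qquad\text{and}\qquad\limsup_{j\in J}M(x_j)\subset M(x^*).$$

(b) *Under Rules 1 and 3,*

$$v(x^*)=F(x^*)\qquad\text{and}\qquad0\in\partial F(x^*).$$

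*The same holds under Rule 2 if $\{d_j:j\in J\}$ is bounded, for instance if $d_j=\sigma(x_j)$ or, more generally, $d_j\in S^*$.*

**Proof.** (a) By (4.5), condition (2.2) holds. Lemma 2.4 gives $F(x_i)\downarrow F(x^*)$ and $x^*\in\Omega$. Hence $f'$ is continuous at $x^*$, and $\phi(\cdot\,;x_j)\to\phi(\cdot\,;x^*)$ pointwise along $J$.

Suppose that $s_j\in M(x_j)$ and $s_j\to s$ along an infinite set $J'\subset J$. For every $d$, Lemma 3.4 and the relation $\phi(s_j;x_j)=v(x_j)\le\phi(d;x_j)$ give

$$\phi(s;x^*)\le\liminf_{j\in J'}v(x_j)\le\limsup_{j\in J'}v(x_j)\le\phi(d;x^*).$$

Thus $s\in M(x^*)$, which proves the inclusion. Taking $d=s$ shows that $v(x_j)\to v(x^*)$ along $J'$. Since $\emptyset\ne M(x_j)\subset S^*$, every infinite subset of $J$ contains such a set $J'$. So $v(x_j)\to v(x^*)$ along $J$.

(b) The directions $d_j$, $j\in J$, are bounded, by Lemma 4.4 or by hypothesis. Lemma 2.4 gives $\Delta_j\to0$, and (4.5) then gives $\delta(x_j)\to0$ along $J$. By (a), $\delta(x^*)=0$, that is, $v(x^*)=F(x^*)$. By (3.3), $0\in\partial F(x^*)$. □

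**Remark.** Part (b) by itself does not need Lemma 3.4. Once $\delta(x_j)\to0$ is known, letting $j\to\infty$ in $\phi(d;x_j)\ge F(x_j)-\delta(x_j)$ gives $\phi(d;x^*)\ge F(x^*)$ for every $d$. For this it is enough that $\limsup_{j\in J}\rho(d,x_j)\le\rho(d,x^*)$ for every $d$.

## 6. Iterates that need not accumulate

The proof above bypasses [1, Theorem 2.4]. That result also applies when there is no accumulation point, so we include it for completeness. The estimate below is Burke's. He applies it at a rejected trial step, which may lead outside the sets named in (2.5). We avoid this by the standard device of choosing a step at which (2.1) is an equality.

**6.1 Theorem.** *Assume (2.5), and let $\{x_i\}$ be an infinite sequence generated by (2.1)–(2.2) with $\{F(x_i)\}$ bounded below. Then $\Delta_j\to0$ along every infinite index set on which $\{d_j\}$ is bounded.*

**Proof.** The values $F(x_i)$ converge, so $\lambda_i\Delta_i\to0$. Suppose that $\|d_j\|\le R$ and $\Delta_j\le-\eta<0$ for infinitely many $j$. Along these indices $\lambda_j\to0$. For large $j$, the test (2.1) holds at $\lambda_j$ and fails at $\lambda_j/\gamma\le1$, so it is an equality at some $t_j$ between them. With (2.2) and convexity, this gives

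$$F(x_j+t_jd_j)=F(x_j)+ct_j\Delta_j,\qquad\ell(t_jd_j;x_j)\le F(x_j)+t_j\Delta_j .$$

Both left-hand sides are values of $h$ not exceeding $F(x_0)$, and the segment from $x_j$ to $x_j+t_jd_j$ lies in $\overline{\mathrm{co}}\,L$. Let $K$ be the Lipschitz constant and $\omega$ the modulus of continuity provided by (2.5). By the mean value inequality,

$$\begin{aligned}
(1-c)\eta t_j&\le F(x_j+t_jd_j)-\ell(t_jd_j;x_j)\\
&\le K\|f(x_j+t_jd_j)-f(x_j)-t_jf'(x_j)d_j\|\le KRt_j\,\omega(Rt_j).
\end{aligned}$$

Dividing by $t_j$ and using $t_j\to0$, we obtain $(1-c)\eta\le0$, a contradiction. □
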